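\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1 \,|\, #2 \rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The cost of an unknown degenerate metric: Lower bounds for deterministic fixed-point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an operator $\cT$ on an infinite-dimensional Hilbert space be $\alpha$--averaged in a degenerate metric $\cQ$ of finite rank, with $\|\cT x-\cT y\|\le L\|x-y\|_\cQ$. We study deterministic methods that evaluate $\cT$ but are not given $\cQ$. Cutting planes converge linearly when $\cQ$ is known. Without $\cQ$, we show that the worst-case residual after $N$ evaluations is at least $\alpha\exp(-\cO(\sqrt N\log N))$, even if $\cQ$ is an orthogonal projection of rank two and $L=2$. For $\alpha<1/2$, and fixed rank and $L$, a method matches this bound up to the logarithm in the exponent. If $L$ is only required to be finite, rank two already gives the exact minimax value $2\alpha/(N+1)$ of Halpern's iteration. A lower bound of order $\alpha/N$ persists for rank $\cO(\log^3N)$ and $L=\cO(\sqrt N)$. For $\alpha\le1/2$, the hard operators are metric resolvents of maximally monotone operators.
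\end{abstract}

\section{Introduction}
\subsection{Fixed-point iterations in a degenerate metric}
Many splitting algorithms iterate an operator $\cT$ that is averaged only in the semi-norm of a positive semi-definite (PSD) metric $\cQ$ \cite{bcln,xue}. For a $\cQ$--based $\alpha$--averaged operator with a fixed point $x^\star$, Xue \cite[Sect.~3]{xue} showed that the Banach-Picard iterates satisfy
\begin{equation}\label{picard}
\|x^N-\cT x^N\|_\cQ\le\sqrt{\frac{\alpha}{(1-\alpha)(N+1)}}\;\|x^0-x^\star\|_\cQ .
\end{equation}
Convergence in the whole space is derived there from demiclosedness and the condition
\begin{equation}\label{lip}
\|\cT x-\cT y\|\le L\|x-y\|_\cQ\qquad\text{for all }x,y,
\end{equation}
in which the size of $L$ plays no role.

The limits of acceleration are well understood for a known metric. Halpern's iteration replaces the factor in \eqref{picard} by $2\alpha/(N+1)$ \cite{kim,lieder}. Park and Ryu \cite{park} proved that this is exactly optimal among deterministic methods, and Jang and Ryu \cite{jang} extended their bound to methods that use derivatives. In these lower bounds the rank of the metric grows linearly with $N$. The rank cannot stay bounded: for a known metric of rank $r$, cutting planes on the quotient by $\ker\cQ$ reach residual $\epsilon$ with $\cO(r\log(1/\epsilon))$ evaluations \cite{hks}. Query counts polynomial in the dimension and in $\log(1/\epsilon)$ are also available for prescribed $\ell_p$ norms \cite{cly,hlsw}.

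\subsection{Motivations and contributions}
The iterations of \cite{xue} never use $\cQ$ except through the values of $\cT$. The same holds for Halpern's iteration and for Anderson acceleration \cite{walker}. We ask how far \eqref{picard} can be improved by an arbitrary deterministic method of this kind. Under \eqref{lip}, $\cT x$ depends on only $r=\operatorname{rank}\cQ$ linear functionals of $x$, so one might expect to recover the linear rate of cutting planes. This turns out to be impossible.

Let $E_N(r,L)$ be the minimax residual after $N$ evaluations in an infinite-dimensional space, with $\|\cQ\|\le1$ and $\|x^\star\|_\cQ\le1$ (Definition \ref{d_minimax}). We prove the following.
\begin{itemize}
\item For every $\alpha\in\,]0,1[$, $E_N(2,2)\ge\alpha\exp(-\cO(\sqrt N\log N))$ (Theorem \ref{t_root}). This is our main result.
\item If $L$ is only required to be finite, as in \cite{xue}, the minimax residual is exactly $2\alpha/(N+1)$ for every $r\ge2$ (Theorem \ref{t_exact}). Low rank is then of no help.
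\item The order $\alpha/N$ is already forced with $r=\cO(\log^3N)$ and $L=\cO(\sqrt N)$ (Theorem \ref{t_jl}). Hence the number of evaluations is not bounded by any polynomial in $r$, $\log L$ and $\log(1/\epsilon)$.
\item For $\alpha<1/2$ and finite $L\ge1$, $E_N(r,L)\le2L\exp(-c\sqrt N)$ with $c=c(\alpha,r,L)>0$ (Theorem \ref{t_upper}). For such $\alpha$ and fixed $r,L\ge2$, the optimal rate is therefore $\exp(-N^{1/2+o(1)})$.
\end{itemize}
These effects come from the degeneracy: an unknown positive definite metric on $\R^r$ with bounded condition number still permits a linear rate (Remark \ref{r_pd}). We know of no earlier lower bound that excludes a linear rate for a metric of bounded rank.

The closest precedent of the first result is due to Kelner et al.\ \cite[Theorem 1.7]{kelner}. For a quadratic objective with two separated spectral bands, they obtain a lower bound containing a product of two logarithms, in a dimension that grows with $N$. We also use two scales, but each has a single coordinate, and the hardness is produced by the unknown null space.

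All our lower bounds use resisting oracles \cite{ny}. Sect.~\ref{sec_L} builds on the polynomial method of \cite{nem}, the extremal spectrum of \cite{park}, and the Johnson-Lindenstrauss lemma \cite{jl}. The upper bound borrows the idea of cutting planes in the space of unknown problem data \cite{bei}, and that of enlarging a subspace when an iteration stalls \cite{shroff}.

\subsection{Notations}
Except in Remark \ref{r_pd}, $\cH$ is an infinite-dimensional real Hilbert space. We write $\cP_W$ for the orthogonal projection onto $W$, $|\cdot|$ for the Euclidean norm, and $\|x\|_\cQ^2=\ip{\cQ x}{x}$. As in \cite{xue}, $\cF^\cQ_{\xi,\alpha}$ is the family of operators $(1-\alpha)\cI+\alpha\cK$ with $\|\cK x-\cK y\|_\cQ\le\xi\|x-y\|_\cQ$. The parameter $\alpha\in\,]0,1[$ is fixed throughout. For indexed quantities, $\Delta x$ stands for $x_i-x_j$, and an inequality containing $\Delta$ is asserted for all pairs $i,j$. The constants in $\cO(\cdot)$ are absolute.

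\section{The black-box model}
\subsection{Assumptions}
We consider pairs $(\cQ,\cT)$, with $\cT:\cH\to\cH$, of the following type.

\begin{assumption}\label{a_1}

{\rm (i)} $\cQ$ is self-adjoint and PSD, with $\|\cQ\|\le1$ and rank at most $r<\infty$.

{\rm (ii)} $\cT\in\cF^\cQ_{1,\alpha}$.

{\rm (iii)} $\cT$ has a fixed point $x^\star$ with $\|x^\star\|_\cQ\le1$.

{\rm (iv)} $\cT$ satisfies \eqref{lip}.
\end{assumption}

By (i) and (iv), $\cT$ maps weakly convergent sequences to strongly convergent ones. Thus $\cT$ and $\cI-\cT$ are demiclosed, and \cite[Assumptions 1 and 2]{xue} hold.

\begin{definition}\label{d_minimax}
{\rm A {\it method with $N$ evaluations} produces $x^0,\dots,x^N\in\cH$, where $x^k$ is an arbitrary deterministic function of $\cT x^0,\dots,\cT x^{k-1}$. These functions may depend on $N,\alpha,r,L$, but not on $\cQ$. We set
\[
E_N(r,L)=\inf_{\text{methods}}\ \sup_{(\cQ,\cT)}\ \|x^N-\cT x^N\|_\cQ ,
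\]
where the supremum is over the pairs satisfying Assumption \ref{a_1}. In $E_N(r,\infty)$, condition \eqref{lip} is required for some finite $L$, which may depend on the pair.}
\end{definition}

\begin{remark}
Since $\|\cQ\|\le1$, our lower bounds also hold for the ordinary residual. Upper bounds transfer to it with one more evaluation, because $\|\cT x-\cT^2x\|\le L\|x-\cT x\|_\cQ$.
\end{remark}

\subsection{Interpolation}
We repeatedly use the Kirszbraun-Valentine theorem \cite{valentine}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

\begin{lemma}\label{l_int}
Let $C:\cH\to\R^r$ be linear with $\|C\|\le1$, and let $\xi\in\,]0,1]$. Let $(x_i,t_i)$ be finitely many pairs in $\cH\times\cH$, one of which is $(x_\star,x_\star)$ with $|Cx_\star|\le1$. Put $g_i=(x_i-t_i)/\alpha$, and suppose that
\begin{equation}\label{int}
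|C(\Delta x-\Delta g)|\le\xi\,|C\Delta x|,\qquad \|\Delta t\|\le L_0\,|C\Delta x| .
\end{equation}
Then there is a pair $(\cQ,\cT)$ satisfying Assumption \ref{a_1} with $L=\sqrt{1+L_0^2}$, such that $\cQ$ is an orthogonal projection of rank $r$, $\cT\in\cF^\cQ_{\xi,\alpha}$, and
\[
\cT x_i=t_i,\qquad \|x_i-\cT x_i\|_\cQ=|C(x_i-t_i)|\qquad\text{for all }i .
\]
\end{lemma}
\begin{proof}
Let $V$ be the span of the data. Choose a linear $U:\cH\to\R^r$ that vanishes on $V$ and has $UU^*=I$. Replace $C$ by $C\cP_V+(I-C\cP_VC^*)^{1/2}U$. This does not change $C$ on $V$, and gives $CC^*=I$. Hence $\cQ=C^*C$ is an orthogonal projection of rank $r$, and $\|x\|_\cQ=|Cx|$.

By \eqref{int}, there are a $\xi$--Lipschitz map $K:\R^r\to\R^r$ and an $L_0$--Lipschitz map $R:\R^r\to\cH$ with $K(Cx_i)=C(x_i-g_i)$ and $R(Cx_i)=t_i$. Define
\[
\cT x=C^*\big((1-\alpha)Cx+\alpha K(Cx)\big)+(\cI-\cQ)R(Cx).
\]
Then $\cT x_i=t_i$. Also $C\cT x=(1-\alpha)Cx+\alpha K(Cx)$, so $\cT\in\cF^\cQ_{\xi,\alpha}$. The two summands of $\cT x$ lie in orthogonal subspaces and have Lipschitz constants $1$ and $L_0$ as functions of $Cx$. This gives \eqref{lip}.
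\end{proof}

To prove a lower bound, we may therefore answer the points $x^0,\dots,x^N$ of a method one at a time, treating the output as a last query, and choose $C$ at the end. Being deterministic, the method produces the same points when it is run on the operator of Lemma \ref{l_int}.

\section{The root-exponential lower bound}
\label{sec_root}
The metric will be built from two vectors: $a$ measures a fast coordinate and $b$ a slow one. During a round of about $\sqrt N$ queries, $b$ is left undecided in a direction $\beta$. When a query is sensitive to $\beta$, we tilt $a$ towards $\beta$, so that the fast coordinate masks the effect. The slow residual then falls only by a factor polynomial in $N$ during the entire round.

\subsection{States of the construction}
Set
\[
n=N+2,\qquad m=\lceil\sqrt n\,\rceil,\qquad \eta=\frac1{50n},\qquad M=(20n)^3,\qquad \tau=M^{-m}.
\]
Fix orthonormal vectors $f_1,f_2$, and let $\Pi$ be their span. A {\it state} consists of a finite-dimensional subspace $Y\perp\Pi$, vectors $a\in f_1+Y$, $b\in f_2+Y$ and $\beta\in Y$, and finitely many pairs $(x_j,t_j)\in\cH\times(\Pi+Y)$. With $g_j=(x_j-t_j)/\alpha$, define
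\begin{align*}
u_j&=\big(\ip{a}{x_j},\ \tau\ip{b}{x_j}\big), & v_j&=\big(\ip{a}{g_j},\ \tau^{-1}\ip{b}{g_j}\big), & \psi_j&=u_j-v_j,\\
\phi_j&=\cP_Yt_j, & h_j&=\tau^{-1}\ip{\beta}{g_j}, & d_{ij}&=|u_i-u_j| .
\end{align*}
We speak of an {\it $(\omega,\kappa)$--state} if, for all $i,j$,
\begin{gather}
\|a-f_1\|+\|b-f_2\|\le\omega,\label{s1}\\
|\Delta\psi|\le\omega d_{ij},\qquad \|\Delta\phi\|\le\omega d_{ij},\qquad |\Delta h|\le(1+\omega)d_{ij},\label{s2}\\
\|\beta\|\le\kappa,\qquad |\ip{\beta}{\Delta x}|\le\kappa d_{ij}.\label{s3}
\end{gather}

The first lemma changes the metric without changing any answer already given.

\begin{lemma}[Tilting]\label{l_tilt}
Consider an $(\omega,\kappa)$--state with $\omega\le1/4$ and $\tau\le\kappa\le1$. Either replace $a$ by $a+s\beta$ with $|s|\le\eta/\kappa$, or replace $b$ by $b+s\beta$ with $|s|\le\eta$. Then each $d_{ij}$ is multiplied by a factor in $[1-\eta,1+\eta]$, and the result is an $(\omega+5\eta,2\kappa)$--state.
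\end{lemma}
\begin{proof}
In the first case, $\Delta u$ changes by $(s\ip{\beta}{\Delta x},0)$ and $\Delta v$ by $(s\tau\Delta h,0)$. In the second, they change by $(0,s\tau\ip{\beta}{\Delta x})$ and $(0,s\Delta h)$. In both cases the change of $\Delta u$ has norm at most $\eta d_{ij}$, that of $\Delta v$ has norm at most $2\eta d_{ij}$, and $\|s\beta\|\le\eta$. The quantities $\phi_j$, $h_j$ and $\beta$ are unchanged. The claim follows from
\[
\frac{\omega+3\eta}{1-\eta}\le\omega+5\eta,\qquad \frac{1+\omega}{1-\eta}\le1+\omega+5\eta,\qquad \frac{\kappa}{1-\eta}\le2\kappa .
\]
\end{proof}

\begin{lemma}[Answering a query]\label{l_answer}
Consider an $(\omega,\kappa)$--state with pairs indexed by $1,\dots,k-1$, where $2\le k\le n$, $\omega+6\eta\le1/4$ and $\tau\le\kappa\le1$. For every $x_k\in\cH$, there is an $(\omega+6\eta,M\kappa)$--state with the same pairs and one further pair $(x_k,t_k)$, in which:

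{\rm (i)} $b$ and $h_1,\dots,h_{k-1}$ are unchanged;

{\rm (ii)} each $d_{ij}$ with $i,j<k$ has grown by a factor of at most $1+\eta$;

{\rm (iii)} $h_k\ge h_j+d_{kj}$ for some $j<k$.
\end{lemma}
\begin{proof}
The proof has three steps.

{\it Step 1: tilting $a$.} Put $\kappa'=n\kappa/\eta$ and $\omega'=\omega+5\eta$. For each $j<k$, the real numbers $s$ with
\[
\kappa'\,|\ip{a+s\beta}{x_k-x_j}|<|\ip{\beta}{x_k-x_j}|
\]
form an interval of length $2/\kappa'$, or the empty set. The total length is less than $2n/\kappa'=2\eta/\kappa$. Choose $s\in[-\eta/\kappa,\eta/\kappa]$ outside these intervals, and replace $a$ by $a+s\beta$. By Lemma \ref{l_tilt}, (ii) holds, and the old pairs satisfy \eqref{s1}--\eqref{s2} with $\omega'$. Define $u_k$ and $d_{kj}$ using the new $a$. Lemma \ref{l_tilt} and the choice of $s$ give
\begin{equation}\label{mask}
|\ip{\beta}{x_i-x_j}|\le\kappa'd_{ij}\qquad(i,j\le k).
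\end{equation}

{\it Step 2: choosing $t_k$.} Extend the $\omega'$--Lipschitz maps $u_j\mapsto\psi_j$ and $u_j\mapsto\phi_j$ to $u_k$, with values $\psi'\in\R^2$ and $\phi'\in Y$. Put
\[
h'=\min_{j<k}\big(h_j+(1+\omega')d_{kj}\big).
\]
The triangle inequality gives $|h'-h_j|\le(1+\omega')d_{kj}$ for all $j<k$.

Let $d=d_{kl}=\min_{j<k}d_{kj}$. Choose a unit vector $e$ orthogonal to $\Pi$, $Y$ and $x_1,\dots,x_k$, and adjoin it to $Y$. Set
\[
t_k=w+\phi'+\eta d\,e,
\]
with $w\in\Pi$ chosen so that $\psi_k=\psi'$. This is possible because $\ip{a}{w}$ and $\ip{b}{w}$ are the two coordinates of $w$ in $\Pi$. Since $d\le d_{kj}$, we have $\|\phi_k-\phi_j\|\le(\omega'+\eta)d_{kj}$ for all $j<k$.

{\it Step 3: extending $\beta$.} Replacing $\beta$ by $\beta+\gamma e$ changes neither \eqref{mask} nor $h_1,\dots,h_{k-1}$. It makes
\[
\alpha\tau h_k=\ip{\beta}{x_k-\phi'}-\gamma\eta d,\qquad \alpha\tau h_l=\ip{\beta}{x_l-\phi_l},
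\]
where $\beta$ still denotes the old vector. Thus $h_k=h'$ holds precisely when
\[
\gamma\eta d=\ip{\beta}{x_k-x_l}-\ip{\beta}{\phi'-\phi_l}-\alpha\tau(h'-h_l).
\]
The right-hand side has modulus at most $(\kappa'+\kappa+2\tau)d\le2\kappa'd$. So there is a solution with $|\gamma|\le2\kappa'/\eta$; if $d=0$, take $\gamma=0$. Then
\[
\|\beta+\gamma e\|\le3\kappa'/\eta=7500\,n^3\kappa\le M\kappa .
\]
Now \eqref{s1}--\eqref{s3} hold with the parameters $(\omega+6\eta,M\kappa)$. Claim (i) holds by construction, and (iii) follows from the definition of $h'$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[No linear rate in rank two]\label{t_root}
Let $\alpha\in\,]0,1[$, $N\ge0$ and $n=N+2$. For every method with $N$ evaluations, there is a pair $(\cQ,\cT)$ satisfying Assumption \ref{a_1} with $r=L=2$, such that
\[
\|x^N-\cT x^N\|_\cQ\ \ge\ \frac{2\alpha}{5}\,(20n)^{-9\lceil\sqrt n\,\rceil}.
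\]
Moreover, $\cQ$ is an orthogonal projection, and $\cT\in\cF^\cQ_{\xi,\alpha}$ for some $\xi<1$.
\end{theorem}
\begin{proof}
Start from the $(0,\tau)$--state with $Y=\{0\}$ and the single pair $x_1=0$, $t_1=\alpha\tau^2f_2/2$. Since $g_1\in\Pi$, we have $u_1=0$ and $v_1=(0,-\tau/2)$ in all later states. The points $x^0,\dots,x^N$ of the method will be $x_2,\dots,x_n$. Denote the second coordinate of $v_j$ by $y_j$.

{\it Step 1: the rounds.} Divide these points into at most $m$ consecutive rounds of at most $m$ points each. A round starts with $\beta=0$ and $\kappa=\tau$, and its points are answered by Lemma \ref{l_answer}. Throughout the round, $\kappa\le\tau M^m=1$. At its end, we tilt $b$ by Lemma \ref{l_tilt}, with $s$ chosen in Step 2, and reset $\beta=0$ and $\kappa=\tau$.

Over the whole construction, $\omega$ increases by at most $6\eta n+5\eta m\le11\eta n<1/4$. Hence both lemmas always apply. There are at most $2n$ tilts, so no distance $d_{ij}$ ever grows by more than the factor $(1+\eta)^{2n}<2$.

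{\it Step 2: the progress in one round.} Call an index {\it old} if it precedes the round. Suppose that $|y_j|\ge\rho>0$ for all old $j$. We show that $s$ can be chosen so that $|y_j|\ge\rho/M$ for all indices after the round.

Consider the state just before $b$ is tilted. By Lemma \ref{l_answer}-(i), the old indices still have $h_j=0$ and $|y_j|\ge\rho$. By Lemma \ref{l_answer}-(iii) and Step 1, each new index $k$ satisfies $h_k\ge h_j+d_{kj}/2$ for some $j<k$. Induction and the triangle inequality yield an old index $j$ with $d_{kj}\le2h_k$. In particular $h_k\ge0$. Since $|v_k-v_j|\le2d_{kj}$ by \eqref{s2}, we obtain
\[
|y_k|\ge\rho-4h_k .
\]

The tilt replaces each $y_k$ by $y_k+sh_k$, so it does not affect the old indices. If $k$ is new and $h_k\le\rho/10$, then $|y_k+sh_k|\ge\rho/2$ for every $|s|\le\eta$. Fewer than $n$ indices have $h_k>\rho/10$. Choose $s\in[-\eta,\eta]$ at distance at least $\eta/n$ from the corresponding numbers $-y_k/h_k$. For these indices,
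\[
|y_k+sh_k|\ge\frac{\eta\rho}{10n}\ge\frac{\rho}{M}.
\]

Initially $\rho=\tau/2$. After the last round, therefore, $|y_n|\ge\tau M^{-m}/2=\tau^2/2$, that is,
\begin{equation}\label{last}
|\ip{b}{x_n-t_n}|\ge\alpha\tau^3/2 .
\end{equation}

{\it Step 3: a fixed point.} In the final state, extend $u_j\mapsto\psi_j$ and $u_j\mapsto\phi_j$ to $\frac14$--Lipschitz maps $\psi:\R^2\to\R^2$ and $\phi:\R^2\to Y$. Since $|\psi(0)|=\tau/2$, the fixed point $u_\star$ of $\psi$ satisfies $|u_\star|\le\tau$. Choose $x_\star\in\phi(u_\star)+\Pi$ with $(\ip{a}{x_\star},\tau\ip{b}{x_\star})=u_\star$, and add the pair $(x_\star,x_\star)$. It has $v_\star=0$ and $\psi_\star=u_\star=\psi(u_\star)$. So the first two inequalities of \eqref{s2} hold for all pairs, with $\omega=1/4$.

{\it Step 4: interpolation.} Put $C_0x=(\ip{a}{x},\ip{b}{x})$. Then $\|C_0\|\le5/4$ and $|C_0x_\star|\le|u_\star|/\tau\le1$. The definitions of $u_j$ and $v_j$ give
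\[
\tau|C_0\Delta x|\le|\Delta u|\le|C_0\Delta x|,\qquad |C_0\Delta g|\le|\Delta v|,\qquad \ip{C_0\Delta x}{C_0\Delta g}=\ip{\Delta u}{\Delta v}.
\]
Consequently,
\begin{align*}
|C_0(\Delta x-\Delta g)|^2&\le|C_0\Delta x|^2-2\ip{\Delta u}{\Delta v}+|\Delta v|^2\\
&=|C_0\Delta x|^2-|\Delta u|^2+|\Delta\psi|^2\ \le\ \big(1-\tfrac{15}{16}\tau^2\big)|C_0\Delta x|^2 .
\end{align*}
As $\Delta t=(1-\alpha)\Delta x+\alpha(\Delta x-\Delta g)$, this implies $|C_0\Delta t|\le|C_0\Delta x|$. The map $C_0$ is isometric on $\Pi$ and has norm at most $1/4$ on $Y$. Hence
\[
\|\Delta t\|\le|C_0(\Delta t-\Delta\phi)|+\|\Delta\phi\|\le|C_0\Delta t|+\tfrac54\|\Delta\phi\|\le\tfrac{21}{16}|C_0\Delta x| .
\]
Lemma \ref{l_int} applies with $C=\frac45C_0$, $\xi^2=1-\frac{15}{16}\tau^2$ and $L_0=\frac{105}{64}<\sqrt3$. By \eqref{last}, the residual at $x_n=x^N$ is at least $\frac25\alpha\tau^3$, which is the stated bound.
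\end{proof}

\section{The dependence on the Lipschitz constant}
\label{sec_L}
Both constructions in this section simulate the $\alpha$--averaged map
\[
p\mapsto p+\alpha(1-z)(1-p)=(1-\alpha)p+\alpha\big(1+z(p-1)\big),\qquad |z|\le1,
\]
on $\mathbb C$, without disclosing $z$.

\subsection{An unrestricted constant}
For $\xi\in\,]0,1]$, put
\[
\rho_N(\xi)=(1+\xi)\Big(\sum_{k=0}^N\xi^{-k}\Big)^{-1}.
\]
Park and Ryu \cite{park} proved the following. If $\cK$ is $\xi$--Lipschitz on a Hilbert space and fixes $x^\star$, then the iteration
\begin{equation}\label{halpern}
x^k=(1-\varphi_k^{-1})\cK x^{k-1}+\varphi_k^{-1}x^0,\qquad \varphi_k=\textstyle\sum_{i=0}^k\xi^{-2i},
\end{equation}
satisfies $\|x^N-\cK x^N\|\le\rho_N(\xi)\|x^0-x^\star\|$. We show that a metric of rank two suffices to make this bound optimal.

\begin{theorem}[Exact minimax value]\label{t_exact}
For $\alpha\in\,]0,1[$, $r\ge2$ and $N\ge0$,
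\[
E_N(r,\infty)=\frac{2\alpha}{N+1}.
\]
If Assumption \ref{a_1}-(ii) is strengthened to $\cT\in\cF^\cQ_{\xi,\alpha}$ with a given $\xi\in\,]0,1[$, the minimax value is $\alpha\rho_N(\xi)$.
\end{theorem}
\begin{proof}
For the upper bounds, run \eqref{halpern} from $x^0=0$ with $\cK=\cI+(\cT-\cI)/\alpha$, and apply the cited estimate in $\cH/\ker\cQ$ with the norm $\|\cdot\|_\cQ$. For the lower bounds, it suffices to treat $\xi<1$, since the classes increase with $\xi$ and $\rho_N(\xi)\to2/(N+1)$ as $\xi\uparrow1$.

We construct orthonormal vectors $e_k$ and real polynomials $c_k$ in $z$, for $k=0,\dots,N$. Given the query $x^k$, set
\[
p_k=\sum_{j<k}\ip{x^k}{e_j}c_j,\qquad q_k=p_k+\alpha(1-z)(1-p_k).
\]
Choose $e_k$ orthogonal to $x^0,\dots,x^k$ and to the earlier $e_j$. Choose $\ell_k>0$ so large that $c_k=q_k/\ell_k$ has modulus at most $2^{-k-1}$ on the unit disc. If $p_k=p_j$ for some $j<k$, repeat the answer $t_j$. Otherwise answer $t_k=\ell_ke_k$. By induction, $\deg p_k\le k$ and $p_k(1)=0$.

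Take a unit vector $e_\star$ orthogonal to all the $x^k$ and $e_k$, and add the pair $x_\star=t_\star=2e_\star$. For $|z|=\xi$, define $C:\cH\to\mathbb C=\R^2$ by
\[
Cx=\sum_{j=0}^N\ip{x}{e_j}c_j(z)+\tfrac12\ip{x}{e_\star}.
\]
Then $\|C\|\le1$, $Cx_\star=1$, $Cx^k=p_k(z)$ and $Ct_k=q_k(z)$. Hence $C(\Delta x-\Delta g)=zC\Delta x$. For all but finitely many $z$, the distinct polynomials among $p_0,\dots,p_N,1$ take distinct values. For such $z$, $C\Delta x=0$ implies $\Delta t=0$, so \eqref{int} holds with a finite $L_0$. By Lemma \ref{l_int} and continuity in $z$, the worst-case residual is at least $\alpha A$, where
\[
A=\max_{|z|=\xi}|(1-z)P(z)|,\qquad P=1-p_N .
\]

Let $n=N+1$, and let $z_1,\dots,z_n$ be the roots of $z^n+\xi^n$. Its logarithmic derivative at $1$ gives $\sum_j(1-z_j)^{-1}=n/(1+\xi^n)$. Therefore
\[
\sum_j\frac{1-\xi^2}{|1-z_j|^2}=\operatorname{Re}\sum_j\frac{1+z_j}{1-z_j}=n\,\frac{1-\xi^n}{1+\xi^n}.
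\]
Lagrange interpolation at these roots yields
\[
1=P(1)\le\frac{1+\xi^n}{n\xi^{n-1}}\sum_j\frac{|P(z_j)|}{|1-z_j|}\le A\,\frac{1-\xi^n}{\xi^{n-1}(1-\xi^2)}=\frac{A}{\rho_N(\xi)} .
\]
\end{proof}

\subsection{A constant of polynomial size}
The preceding proof gives no control of $L$. To obtain it, we use many values of $z$, grouped into a few clusters, and compress each cluster separately. The next lemma supplies the clusters. Part (ii) is a Markov inequality for a region with a corner, proved by the classical conformal mapping argument \cite{szego}.

\begin{lemma}\label{l_lens}
For every integer $n\ge21$, there is a probability measure $\mu$ on a compact set $\Sigma\subset\{|z|\le1-1/n\}$ such that:

{\rm (i)} $\Sigma$ is a disjoint union of $\cO(\log^2n)$ arcs $\Sigma_l$, and there are points $z_l\in\Sigma$ with $|z-z_l|\le(1-|z_l|)/4$ on $\Sigma_l$;

{\rm (ii)} $|P'(1)|\le e^{18}n\,\|P\|_{L^2(\mu)}$ for every complex polynomial $P$ of degree at most $n$.
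\end{lemma}
\begin{proof}
Put $\delta=1/\log n$. Let $\Gamma$ be the lens-shaped curve formed by $\pm1$ and the points
\[
z=\frac{1-w}{1+w},\qquad w=se^{\pm i(\pi/2-\delta)},\quad s>0 .
\]
Set $\Sigma=(1-1/n)\Gamma$.

(i) On $\Gamma$, $|dz|=2\,ds/|1+w|^2$ and $1-|z|^2=4s\sin\delta/|1+w|^2$. Hence $|dz|/(1-|z|)\le ds/(s\sin\delta)$, and the same bound holds on $\Sigma$. Each of the four pieces with $s<1/n$ or $s>n$ has length at most $2/n$, because $|1+w|^2\ge1+s^2$. Since $1-|z|\ge1/n$ on $\Sigma$,
\[
\int_\Sigma\frac{|dz|}{1-|z|}\le\frac{4\log n}{\sin\delta}+8=\cO(\log^2n).
\]
Cut $\Sigma$ into $\cO(\log^2n)$ arcs, on each of which this integral is at most $\log(5/4)$. On an arc of length $\ell$ starting at $z_l$, the integral is at least $\log(1+\ell/(1-|z_l|))$. Thus $\ell\le(1-|z_l|)/4$.

(ii) Put $\zeta=(z-1)/(z+1)$ and $\theta=\pi/(\pi+2\delta)\ge1-\delta$. The exterior of $\Gamma$ corresponds to $|\arg\zeta|<\pi/2+\delta$. So $\Phi=(1+\zeta^\theta)/(1-\zeta^\theta)$ maps it conformally onto the exterior of the unit disc, fixing $\infty$.

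Suppose that $|P|\le1$ on $\Sigma$. By the maximum principle, $|P((1-1/n)z)|$ is at most $1$ inside $\Gamma$, and at most $|\Phi(z)|^n$ outside. If $z$ is outside and $|z-1|\le2/(n-1)$, then
\[
|\zeta|\le2/n,\qquad |\zeta|^\theta\le2n^{\delta-1}\le6/n,\qquad |\Phi(z)|\le1+18/n .
\]
Hence $|P|\le e^{18}$ on the disc of radius $1/n$ about $1$, and Cauchy's estimate gives $|P'(1)|\le e^{18}n$.

By the Hahn-Banach and Riesz theorems, there is a complex measure $\nu$ on $\Sigma$, with $\|\nu\|\le e^{18}n$, such that $P'(1)=\int P\,d\nu$ whenever $\deg P\le n$. Take $\mu=|\nu|/\|\nu\|$.
\end{proof}

We use the Johnson-Lindenstrauss lemma \cite{jl} in the following form. Given $J\ge2$ vectors in a real Hilbert space, there is a linear map $G$ into $\R^s$, with $s=\cO(\log J)$, such that
\begin{equation}\label{jl}
\tfrac12\|f\|\le|Gf|\le\|f\|
\end{equation}
for each of the given vectors $f$. Applying this to real and imaginary parts gives the same statement in a complex $L^2$ space, with a complex-linear map into $\mathbb C^s$.

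\begin{theorem}[Polylogarithmic rank]\label{t_jl}
There is an absolute constant $c$ such that, for $\alpha\in\,]0,1[$ and $N\ge2$,
\[
E_N\big(\lceil c\log^3N\rceil,\ \sqrt{4N+9}\,\big)\ \ge\ \frac{\alpha}{cN}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{l_lens} with $n=N+20$, and regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. For $0\le k\le N+1$, let $X_k$ be the subspace represented by the real polynomials of degree at most $k$ that vanish at $1$. Let $X_{N+2}$ be spanned by $X_{N+1}$ and the constant $1$. For $0\le k\le N+1$, let $b_k$ be a unit vector spanning $X_{k+1}\ominus X_k$, or $0$ if that space is trivial. Put $\lambda=\sqrt{N+2}$.

Given the query $x^k$, choose a unit vector $e_k$ orthogonal to $x^0,\dots,x^k$ and to the earlier $e_j$. Define
\[
p_k=\lambda^{-1}\sum_{j<k}\ip{x^k}{e_j}b_j\in X_k,\qquad q_k=p_k+\alpha(1-z)(1-p_k)\in X_{k+1},
\]
and answer $t_k=\lambda\sum_{j\le k}\ip{q_k}{b_j}e_j$. At the end, choose a unit vector $e_{N+1}$ orthogonal to all the $x^k$ and the earlier $e_j$. Add the pair $x_\star=t_\star=\lambda\sum_j\ip{1}{b_j}e_j$, with $p_\star=q_\star=1$.

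The map $Vx=\lambda^{-1}\sum_{j=0}^{N+1}\ip{x}{e_j}b_j$ sends the two entries of the $i$-th pair to $p_i$ and $q_i$. Moreover,
\begin{equation}\label{model}
V(\Delta x-\Delta g)=z\Delta p,\qquad \|\Delta t\|=\lambda\|\Delta q\|\le\lambda\|\Delta p\| .
\end{equation}

For each arc $\Sigma_l$, choose a complex-linear map $G_l:L^2(\mu|_{\Sigma_l})\to\mathbb C^s$, with $s=\cO(\log n)$, that satisfies \eqref{jl} for the restrictions of the $\cO(n^2)$ functions
\[
\Delta p,\qquad (z-z_l)\Delta p,\qquad b_j,\qquad 1,\qquad p_N-q_N .
\]
Let $G=\bigoplus_lG_l$ and $C=GV$. The target of $C$ has real dimension $\cO(\log^3n)$. We have $\|C\|^2\le\sum_j|Ce_j|^2\le1$ and $|Cx_\star|\le1$. On each arc, Lemma \ref{l_lens}-(i) and \eqref{jl} give
\[
|G_l(z\Delta p)|\le|z_l|\,|G_l\Delta p|+\frac{1-|z_l|}{4}\,\|\Delta p\|_{L^2(\mu|_{\Sigma_l})}\le\frac{1+|z_l|}{2}\,|G_l\Delta p| .
\]
Sum the squares over $l$ and use \eqref{model}. This shows that \eqref{int} holds with $\xi=1-\frac1{2n}$ and $L_0=2\lambda$. Lemma \ref{l_int} therefore applies, with $L=\sqrt{4N+9}$.

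Finally, represent $p_N$ by a polynomial of degree at most $N$ that vanishes at $1$. Then $(1-z)(1-p_N)$ has derivative $-1$ at $1$, and Lemma \ref{l_lens}-(ii) yields
\[
|C(x^N-t_N)|\ge\frac\alpha2\,\|(1-z)(1-p_N)\|_{L^2(\mu)}\ge\frac{\alpha}{2e^{18}n}.
\]
\end{proof}

\section{The upper bound}
Write $\cR=\cI-\cT$. Since $\cI-\cR/\alpha$ is $\cQ$--nonexpansive,
\begin{equation}\label{coco}
\ip{\cQ\cR x}{x-x^\star}\ge\frac1{2\alpha}\|\cR x\|_\cQ^2,\qquad \|\cR x-\cR y\|_\cQ\le2\alpha\|x-y\|_\cQ .
\end{equation}

\subsection{Cutting planes in the space of metrics}
The left-hand side of the first inequality is linear in the unknown $(\cQ,\cQ x^\star)$. We apply the method of centers of gravity to this unknown.

\begin{lemma}\label{l_cut}
Let $0\preceq\cQ\preceq\cI$, $\|x^\star\|_\cQ\le1$, $\gamma\in\,]0,1]$ and $n\ge1$. Suppose that a method holds a subspace $W$, whose dimension never exceeds $n$, and repeatedly selects $x\in W$. After each selection, either $W$ is enlarged, or the method receives a unit vector $w\in W$ with
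\[
\ip{\cQ w}{x-x^\star}\ge\gamma .
\]
There is a selection rule, using neither $\cQ$ nor $x^\star$, under which $\|x\|\le4/\gamma$ always holds and the second alternative occurs $\cO(n^2\log(2/\gamma))$ times.
\end{lemma}
\begin{proof}
Maintain an orthonormal basis of $W$, extending it when $W$ grows. Use it to identify $W$ with a coordinate subspace of $\R^n$, and put $\hat x=(x,1)$ and $\check w=(w,0)$. Let $\mathcal Z_0$ be the set of symmetric matrices $Z$ of order $n+1$ with $0\preceq Z\preceq2I$.

The rule maintains a convex body $\mathcal Z$, initially $\mathcal Z_0$, with centroid $\bar Z$. It selects
\[
x=\operatorname*{argmin}_{x\in W}\ \hat x^\top\bar Z\hat x+\frac{\gamma^2}{8}\|x\|^2 .
\]
Comparison with $0$ gives $\|x\|\le4/\gamma$. The optimality condition then gives $|\check w^\top\bar Z\hat x|\le\gamma/2$ for every unit vector $w\in W$. On receiving $w$, the rule intersects $\mathcal Z$ with the half-space $\{Z:\check w^\top(Z-\bar Z)\hat x\ge0\}$.

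Consider any finite run. Let $e_1,\dots,e_n$ be the final basis, padded with zero vectors. Let $Z^\star$ be the Gram matrix of $e_1,\dots,e_n,-x^\star$ for the form $\ip{\cQ\cdot}{\cdot}$. Then $Z^\star\in\mathcal Z_0$, and $\check w^\top Z^\star\hat x\ge\gamma$ at every cut. Put $s=\gamma^2/20$. Every $Z\in(1-s)Z^\star+s\mathcal Z_0$ has $\|Z-Z^\star\|\le2s$. Since $|\hat x|\le5/\gamma$, it satisfies $\check w^\top Z\hat x\ge\gamma/2$, and so it survives all the cuts.

By Gr\"unbaum's theorem \cite{grunbaum}, a cut through the centroid of a convex body retains at most the fraction $1-1/e$ of its volume. After $k$ cuts, therefore, $(1-1/e)^k\ge s^{(n+1)(n+2)/2}$.
\end{proof}

\begin{remark}\label{r_pd}
Suppose that $\cH=\R^r$ and $L^{-2}\cI\preceq\cQ\preceq\cI$, with $\cQ$ unknown. If $\|\cR x\|>\epsilon$, then by \eqref{coco} the vector $w=\cR x/\|\cR x\|$ is admissible in Lemma \ref{l_cut}, with $W=\cH$ and $\gamma=\epsilon/(2L^2)$. So $\cO(r^2\log(2L/\epsilon))$ evaluations suffice for $\epsilon\le1$ and every $\alpha$. Theorems \ref{t_root} and \ref{t_jl} show that the dependence on $\epsilon$ and the joint dependence on $r$ and $L$ both fail for a degenerate metric of rank $r$.
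\end{remark}

\subsection{Reduction to a subspace}
In infinite dimension the residuals need not lie in a common subspace of bounded dimension. For $\alpha<1/2$, we can move them into one, up to a small error in the semi-norm. Let $1\le L<\infty$, and put
\[
\sigma=1-2\alpha,\qquad B=\frac{4L^2}{\sigma^2},\qquad p=\Big\lceil\frac2\sigma\log\frac{2L}{\sigma}\Big\rceil .
\]
By \eqref{coco} and Assumption \ref{a_1},
\begin{equation}\label{bilip}
\sigma\|x-y\|_\cQ\le\|\cT x-\cT y\|\le L\|x-y\|_\cQ .
\end{equation}

\begin{lemma}\label{l_replace}
Under Assumption \ref{a_1} with $\alpha<1/2$, let $W$ be a finite-dimensional subspace, $y\in\cH$ and $\delta\in\,]0,1[$. With $\cO(p\log\frac{2L}{\sigma\delta})$ evaluations, and without using $\cQ$, one can find one of the following:

{\rm (i)} a vector $w\in W$ with $\|y-w\|_\cQ\le\delta\|y\|_\cQ$ and $\|w\|\le B\|y\|_\cQ$;

{\rm (ii)} a subspace $W'\supset W$ with $\dim W'\le\dim W+p$ and $\tr(\cQ\cP_{W'})\ge\tr(\cQ\cP_W)+1/B$.
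\end{lemma}
\begin{proof}
Starting from $w_0=0$, compute
\[
w_{j+1}=w_j+\cP_W(\cT y-\cT w_j),\qquad z_j=(\cI-\cP_W)(\cT y-\cT w_j),\qquad \nu_j=\|\cT y-\cT w_j\| .
\]
Put $D_j=\|y-w_j\|_\cQ$, so that $\sigma D_j\le\nu_j\le LD_j$. Since $y-w_{j+1}=\cR y-\cR w_j+z_j$, we have $D_{j+1}\le(1-\sigma)D_j+\|z_j\|_\cQ$. Thus $D_{j+1}\le(1-\sigma/2)D_j$, unless
\begin{equation}\label{bad}
\|z_j\|_\cQ>\frac\sigma2D_j\ge\frac{\sigma}{2L}\|z_j\| .
\end{equation}

Run the iteration in blocks of $p$ steps. After the block starting at $j$, test whether
\[
\nu_{j+i}\le\frac L\sigma\Big(1-\frac\sigma2\Big)^i\nu_j\qquad(i=0,\dots,p).
\]
If the test fails, one of $z_j,\dots,z_{j+p-1}$ satisfies \eqref{bad}. These vectors are orthogonal to $W$, so adjoining all of them gives (ii).

If the test succeeds, then $\nu_{j+p}\le\nu_j/2$. After $\ell=\lceil\log_2\frac{L}{\sigma\delta}\rceil$ successful blocks, $D_{\ell p}\le2^{-\ell}(L/\sigma)D_0\le\delta\|y\|_\cQ$. Moreover,
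\[
\|w_{\ell p}\|\le\sum_{j<\ell p}\nu_j\le\frac L\sigma\cdot\frac2\sigma\cdot2\nu_0\le B\|y\|_\cQ .
\]
This gives (i).
\end{proof}

\begin{theorem}[Root-exponential convergence]\label{t_upper}
Let $\alpha\in\,]0,\frac12[$, $r\ge1$, $1\le L<\infty$ and $\epsilon\in\,]0,1]$. Under Assumption \ref{a_1}, a deterministic method that does not use $\cQ$ finds $x$ with $\|x-\cT x\|_\cQ\le\epsilon$ after at most
\[
c_\alpha\,r^2L^4\log^3(2L)\,\log^2(2L/\epsilon)
\]
evaluations, where $c_\alpha$ depends only on $\alpha$. Hence $E_N(r,L)\le2L\exp(-c\sqrt N)$ for some $c=c(\alpha,r,L)>0$.
\end{theorem}
\begin{proof}
Put $\epsilon'=\sigma\epsilon/L$, $\gamma=\epsilon'/(2B)$, $\delta=\epsilon'\gamma/10$ and $n=p\lceil rB\rceil$. Start with $W=\{0\}$.

In each iteration, select $x$ by Lemma \ref{l_cut} and compute $y=\cR x$. If $\|\cT y-\cT0\|\le\sigma\epsilon$, stop; then $\|y\|_\cQ\le\epsilon$ by \eqref{bilip}. Otherwise $\|y\|_\cQ>\epsilon'$, and we apply Lemma \ref{l_replace}.

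In outcome (ii), replace $W$ by $W'$. This happens at most $rB$ times, because $\tr\cQ\le r$. So $\dim W\le n$ throughout.

In outcome (i), \eqref{coco} and $\|x-x^\star\|_\cQ\le5/\gamma$ give
\[
\ip{\cQ w}{x-x^\star}\ge\|y\|_\cQ^2-\frac{5\delta}{\gamma}\|y\|_\cQ>\frac{\epsilon'}2\|y\|_\cQ\ge\gamma\|w\| .
\]
Thus $w\ne0$, and we pass $w/\|w\|$ to the rule of Lemma \ref{l_cut}.

The method therefore stops after $\cO(n^2\log(2/\gamma))$ iterations, each using $\cO(p\log\frac{2L}{\sigma\delta})$ evaluations. This gives the stated count. Solving for $\epsilon$ gives the bound on $E_N$ when that bound is at most $1$. Otherwise the output $0$ suffices, since $\|\cR0\|_\cQ\le2\alpha<1$.
\end{proof}

Theorems \ref{t_root} and \ref{t_upper} together determine the exponent.

\begin{corollary}
For fixed $\alpha\in\,]0,\frac12[$, $r\ge2$ and $L\in[2,\infty[$, we have $E_N(r,L)=\exp(-N^{1/2+o(1)})$ as $N\to\infty$.
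\end{corollary}

\section{Application to metric resolvent}
The main examples in \cite{bcln,xue} have the form $(\cA+\cQ)^{-1}\cQ$. For $\alpha\le1/2$, this additional structure does not remove our lower bounds.

\begin{proposition}\label{p_res}
Let $\cQ$ be an orthogonal projection. Let $\cT\in\cF^\cQ_{\xi,\alpha}$ satisfy \eqref{lip}, with $\alpha\le1/2$ and $\xi<1$. Then $\cT=(\cA+\cQ)^{-1}\cQ$ for a maximally monotone operator $\cA$ such that $(\cA+\cQ)^{-1}$ is single-valued and Lipschitz continuous on $\cH$.
\end{proposition}
\begin{proof}
The operator $2\cT-\cI$ has $\cQ$--based Lipschitz constant $\theta=1-2\alpha+2\alpha\xi<1$. Put
\[
\lambda=\frac{L^2}{1-\theta^2},\qquad \cB=\cT+\lambda(\cI-\cQ),\qquad \cA=\cB^{-1}-\cQ .
\]
The graph of $\cA$ consists of the pairs $(\cB x,\,x-\cQ\cT x)$. For $d=x-y$, $t=\cT x-\cT y$ and $d'=(\cI-\cQ)d$, we have
\begin{align*}
\ip{t+\lambda d'}{d-\cQ t}&=\tfrac14\big(\|d\|_\cQ^2-\|2t-d\|_\cQ^2\big)+\ip{t}{d'}+\lambda\|d'\|^2\\
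&\ge\tfrac{1-\theta^2}{4}\|d\|_\cQ^2-L\|d\|_\cQ\|d'\|+\lambda\|d'\|^2\ \ge\ 0 .
\end{align*}
Hence $\cA$ is monotone, and so is $\cB=(\cA+\cQ)^{-1}$. Being Lipschitz continuous on $\cH$, $\cB$ is maximally monotone, and so is its inverse $\cA+\cQ$. A proper monotone extension of $\cA$ would give one of $\cA+\cQ$, so $\cA$ is maximal. Finally, $\cB\cQ=\cT\cQ=\cT$ by \eqref{lip}.
\end{proof}

Every hard operator above was obtained from Lemma \ref{l_int} with $\xi<1$. For $\alpha\le1/2$, the lower bounds of Theorems \ref{t_root}, \ref{t_exact} and \ref{t_jl} therefore hold within the class of such metric resolvents. The Lipschitz constant of $(\cA+\cQ)^{-1}$ on the whole space is not bounded uniformly in $N$.

\section{Concluding remarks}
Under the assumptions of \cite{xue}, a deterministic method that does not use the metric can improve the factor in \eqref{picard} to $2\alpha/(N+1)$ and no further, even in rank two. A fixed bound $L\ge2$ in \eqref{lip} still does not permit a uniform linear rate. For $\alpha<1/2$, it permits a root-exponential one.

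Our upper bound relies on \eqref{bilip}, and we do not know whether the root-exponential rate is attainable for $\alpha\ge1/2$. The factor $\log N$ between the two exponents also remains open. The lower bounds do not address randomized methods or a fixed finite ambient dimension. They also leave untouched the methods that use $\cQ$ explicitly, as is possible for the primal-dual hybrid gradient algorithm.

\end{document}
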